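\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\opt}{\pi^{\mathrm{opt}}}

\title{\bf Counterfactually Fair Reinforcement Learning without the Sensitive Attribute:\\ Two Groups versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential data preprocessing makes a reinforcement learning policy counterfactually fair, but the policy must be told each person's sensitive attribute when it is deployed. We ask whether this can be avoided in stable contextual Markov decision processes with additive noise. The answer depends on the number $K$ of groups. Let $H$ be the effective horizon. For two groups with different initial means, we construct a policy that never sees the attribute and is exactly fair at every history. Its cumulative reward is within $O(\sqrt H)$ of the best fair policy that does see the attribute, and within $O(1)$ under a separation condition. For three or more groups this is impossible: in almost every scalar linear model, an exactly fair policy that does not see the attribute must ignore the states. We then determine how much individual-level unfairness must be tolerated to recover the optimal fair reward per period. For every $K\ge3$, the worst-case answer is $\log K/\log H$, up to absolute constants.
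\end{abstract}

\section{Introduction}

Automated systems increasingly make repeated decisions about the same person, such as the weekly allocation of counseling in a digital health program. Two demands are often placed on them. One is \emph{unawareness}: an attribute such as ethnicity should not be an input, because its use is restricted or the person has declined to disclose it. The other is \emph{counterfactual fairness} \citep[CF,][]{kusner}: changing the attribute, together with everything it causes, should not change the decision.

Unawareness does not imply CF, since the attribute affects the states. \citet{wang} achieve CF in reinforcement learning (RL) by recovering the noise that generated a trajectory, replaying it under every value of the attribute, and acting on the resulting vector of counterfactual states. To recover the noise, they subtract the transition mean of the person's own group. Their policy therefore needs the attribute in order to cancel its effect. Can a useful policy meet both demands?

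In a single stage the prospects are poor. If the attribute shifts the state by $\delta$, a rule that meets both demands must be periodic with period $\delta$. A long trajectory, however, often reveals the group, which suggests guessing the attribute and then preprocessing. This is not fair either, because the guess can be right in one counterfactual world and wrong in another. We show that the defect can be repaired exactly for two groups. For three groups, it can in general be reduced only logarithmically in the horizon.

\paragraph{Contributions}
Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor, so that cumulative rewards are of order $H$.
(i) For two groups, we give an unaware and exactly fair policy that loses $O(\sqrt H)$ against the optimal CF policy, and $O(1)$ when the transition means are separated (Theorem~\ref{thm:two}). The dynamics may be nonlinear and the noise non-Gaussian.
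(ii) For $K\ge3$ groups, every unaware CF policy ignores the states in almost every scalar linear model (Theorem~\ref{thm:three}).
(iii) An unaware policy recovers the optimal fair reward per period if each individual's action distribution may differ between worlds by $16\log K/\log H$ (Theorem~\ref{thm:upper}).
(iv) For every $K\ge3$, this tolerance is necessary up to an absolute constant, in a model that does not vary with $H$ (Theorem~\ref{thm:lower}).

\paragraph{Related Work on Fairness and Unawareness}
Our model, fairness criterion and benchmark come from \citet{wang}, who extend the single-stage preprocessing of \citet{chen}. \citet{zhang} replace additivity by monotonicity in the noise. All three methods use the individual's attribute to compute counterfactuals. \citet{delara} express CF as invariance under the maps that carry individuals to their counterfactual counterparts, and \citet{russell} introduce an approximate form of CF. \citet{lipton} study the cost of unawareness for group-level parity.

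The closest work concerns counterfactually invariant functions of covariates in a single stage. \citet{veitch} show that a maximal invariant part of the covariates exists, and derive conditional independences that invariant predictors satisfy. \citet{fawkes} prove that, in almost all discrete causal models, invariant functions use only non-descendants of the attribute. They ask which general models admit nonconstant invariant functions, and whether these models are exceptional. For sequential additive-noise models, Theorems~\ref{thm:two} and~\ref{thm:three} give opposite answers for two and three groups. We know of no earlier value guarantee for unaware CF policies in RL, nor any earlier bound on the tolerance they require. Classical tools are credited where they are used.

\paragraph{Paper organization}
Section~\ref{sec:pre} sets out the model, and Section~\ref{sec:cf} defines the price of unawareness. Section~\ref{sec:exact} treats exact fairness and Section~\ref{sec:approx} approximate fairness. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Supplementary Materials.

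\section{Preliminaries}\label{sec:pre}

\subsection{Contextual Markov decision process}

We work with a stationary contextual Markov decision process (CMDP). The sensitive attribute $Z$ takes values in $\{0,\dots,K-1\}$, states lie in $\R^d$, and actions lie in a finite set $\mathcal A$. The structural equations are
\begin{equation}\label{eq:model}
S_1=m_Z+U_1,\qquad S_{t+1}=\mu_Z(S_t,A_t)+U_{t+1}.
\end{equation}
The reward is $r_Z(S_t,A_t)$, possibly plus independent mean-zero noise. We write $\bar s_t=(s_1,\dots,s_t)$, and $|\cdot|$ is the Euclidean norm.

\begin{assumption}[Additive noise]\label{asm:noise}
The $U_t$ are i.i.d., independent of $Z$, with a Lebesgue density $f$ and $\E|U_1|^3<\infty$.
\end{assumption}

\begin{assumption}[Stability]\label{asm:stable}
For some $\rho\in(0,1)$, each $\mu_z(\cdot,a)$ is $\rho$-Lipschitz. Each $r_z(\cdot,a)$ is Lipschitz.
\end{assumption}

The model is known to the decision maker. What may be withheld is the attribute of the person being treated. Unless stated otherwise, $C$ denotes a constant that depends only on the model. It may change from line to line and never depends on $\gamma$.

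\subsection{Counterfactual trajectories}

Fix $t$ and the past actions $\bar a_{t-1}$. Running \eqref{eq:model} with $Z=z$ defines a bijection
\[
F_z:\R^{dt}\to\R^{dt}
\]
from noise sequences to state sequences. Its inverse takes residuals: $(F_z^{-1}\bar s_t)_1=s_1-m_z$, and $(F_z^{-1}\bar s_t)_j=s_j-\mu_z(s_{j-1},a_{j-1})$ for $j\ge2$. We suppress $t$ and $\bar a_{t-1}$ in this notation. A member of group $z$ with states $\bar s_t$ would have had states $F_{z'}F_z^{-1}\bar s_t$ in group $z'$.

For a noise sequence $u$, define the augmented state and the likelihood by
\[
X_t(u)=\big((F_zu)_t\big)_{z=0}^{K-1},\qquad L_t(u)=\prod_{j\le t}f(u_j).
\]
We abbreviate $X_t=X_t(\bar U_t)$ and use the norm $\|X\|=\max_z|X^z|$.

\section{Counterfactual Fairness under Unawareness}\label{sec:cf}

A policy is a sequence of Borel rules $\pi_t(\cdot\mid z,\bar s_t,\bar a_{t-1})$. Its value is
\[
J(\pi)=\E_\pi\sum_{t\ge1}\gamma^{t-1}r_Z(S_t,A_t).
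\]
It is \emph{unaware} if no rule depends on the argument $z$.

\begin{definition}[Counterfactual fairness with tolerance]\label{def:cf}
A policy is $\eta$-CF if, for all $t$, $\bar a_{t-1}$, $u\in\R^{dt}$, $z$ and $z'$,
\[
\mathrm{TV}\big(\pi_t(\cdot\mid z,F_zu,\bar a_{t-1}),\ \pi_t(\cdot\mid z',F_{z'}u,\bar a_{t-1})\big)\le\eta,
\]
where $\mathrm{TV}$ is total variation distance. It is CF if it is $0$-CF.
\end{definition}

The case $\eta=0$ is Definition~3 of \citet{wang}, imposed at every history. Let $J^*$ be the largest value of a CF policy, with access to $Z$ allowed. As in their Theorem~2, it is attained by a stationary rule $A_t=\opt(X_t)$. Lemma~\ref{lem:value} includes a proof for our setting. The \emph{price of unawareness} is
\[
\Delta_H(\eta)=J^*-\sup\{J(\pi):\pi\text{ is unaware and $\eta$-CF}\}.
\]

An unaware rule is CF exactly when it is invariant under every map $F_{z'}F_z^{-1}$. It is then invariant under all compositions of these maps. Indeed, the counterfactual record of one person could be the factual record of another, and the rule cannot tell them apart. With two groups the compositions are the powers of a single map. With three groups they need not commute.

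\begin{remark}
We omit past rewards from the policy inputs. Including them would not change $J^*$, since a CF policy would learn from them only the independent reward noise. Theorem~\ref{thm:lower} is also unaffected: its reward function is common to all groups, so its proof applies conditionally on the reward noise.
\end{remark}

\section{Characterizing Exactly Fair Unaware Policies}\label{sec:exact}

\subsection{Two groups}

Let $K=2$ and $g=F_0^{-1}F_1$. The residuals computed as though the person were in group $0$ are $v=F_0^{-1}\bar S_t=g^Z\bar U_t$. Guessing the attribute amounts to choosing between $v$ and $g^{-1}v$, and this pair changes with $Z$. The full orbit $\{g^kv:k\in\Z\}$ does not. Algorithm~\ref{alg:orbit} therefore searches the orbit, although all but two of its points correspond to groups that do not exist. Selecting one point from each orbit is a standard device in invariant statistics \citep{eaton}.

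\begin{algorithm}[ht]
\caption{Orbit preprocessing for two groups, at time $t$}\label{alg:orbit}
\begin{algorithmic}[1]
\Require States $\bar s_t$ and past actions $\bar a_{t-1}$.
\State Compute $v=F_0^{-1}\bar s_t$.
\State Let $\hat k$ be the smallest maximizer of $L_t(g^kv)$ over $k\in\Z$, and set $\hat u=g^{\hat k}v$. If the maximizers do not form a finite nonempty set, set $\hat u=0$.
\Ensure The action $\opt(X_t(\hat u))$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact fairness with two groups]\label{thm:two}
Let $K=2$ and $m_0\ne m_1$, and suppose Assumptions~\ref{asm:noise} and~\ref{asm:stable} hold. The policy $\pi$ of Algorithm~\ref{alg:orbit} is unaware and CF, and for every $\gamma\in(0,1)$,
\[
J^*-J(\pi)\le C\sqrt H.
\]
If moreover $\inf_{s,a}\langle e,\mu_1(s,a)-\mu_0(s,a)\rangle>0$ for some unit vector $e$, then $J^*-J(\pi)\le C$.
\end{theorem}

The first bound holds even when $Z$ cannot be estimated consistently. Each $g^k$ shifts the current noise by an amount determined by the past. Either these shifts accumulate and the likelihood rejects $k$, or they stay small and choosing $k$ does little harm. For standard Gaussian noise the search is finite, because a maximizer must satisfy $|v_1+k(m_1-m_0)|\le|v|$.

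\begin{remark}
Theorem~\ref{thm:two} covers both synthetic designs of \citet{wang} for every effect size $\delta\in(0,2]$. One can take $\rho=0.95$ in the linear design and $\rho=0.89$ in the nonlinear design. In the latter, $\mu_1-\mu_0\ge(0.6-0.15\sqrt2)\delta>0$, so the total price of unawareness stays bounded as $\gamma\to1$.
\end{remark}

\subsection{Three or more groups}

With a third group, the conclusion fails already for linear dynamics.

\begin{theorem}[Collapse with three groups]\label{thm:three}
Let $K\ge3$, $d=1$ and $\mu_z(s,a)=\theta_{z,a}s+b_{z,a}$. For Lebesgue-almost every choice of $(m_z,\theta_{z,a})_{z,a}$ and every choice of $(b_{z,a})_{z,a}$, each unaware CF policy has the following property. For all $t$ and $\bar a_{t-1}$, the distribution $\pi_t(\cdot\mid\bar s_t,\bar a_{t-1})$ is the same for Lebesgue-almost every $\bar s_t$.
\end{theorem}

Under Assumption~\ref{asm:noise}, such a policy could draw its entire action sequence before meeting the patient. The theorem applies however accurately the trajectory identifies the group, and however small the third group is.

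\section{Approximately Fair Unaware Policies}\label{sec:approx}

We now allow a tolerance $\eta\in(0,1]$ and put $n=\lceil1/\eta\rceil$. Let $\alpha_t:\R^{dt}\to\mathcal A$ be a target rule that acts on the noise. Supplement~\ref{sup:upper} constructs a nearly optimal one with short memory.

Fix $t$ and $\bar a_{t-1}$. Call two noise sequences $u,v$ \emph{adjacent} if they can explain the same states, that is, $F_zu=F_{z'}v$ for some $z,z'$. Let $\dist$ be the resulting graph distance, which may be infinite. Call $u$ an \emph{anchor} if
\[
\dist(u,v)\le2n\ \text{ and }\ L_t(v)\ge L_t(u)\quad\Longrightarrow\quad\alpha_t(v)=\alpha_t(u).
\]
Let $\mathcal N_a$ be the set of anchors with $\alpha_t(u)=a$. Algorithm~\ref{alg:anchor} follows the target at anchors and moves gradually to a default action away from them. It is a Lipschitz construction in the spirit of \citet{dwork}, and resembles the use of distance to instability in differential privacy \citep{dworklei}.

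\begin{algorithm}[ht]
\caption{Anchored policy for $K$ groups, at time $t$}\label{alg:anchor}
\begin{algorithmic}[1]
\Require States $\bar s_t$, past actions $\bar a_{t-1}$, and a fixed default action $a^\circ$.
\State For each $a\in\mathcal A$, compute $\lambda_a(\bar s_t)=\big(1-n^{-1}\min_z\dist(F_z^{-1}\bar s_t,\mathcal N_a)\big)_+$.
\Ensure Action $a$ with probability $\lambda_a(\bar s_t)$, and $a^\circ$ with the remaining probability.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

\begin{theorem}[Sufficient tolerance]\label{thm:upper}
Suppose Assumptions~\ref{asm:noise} and~\ref{asm:stable} hold. For every $\eta\in(0,1]$ and $\gamma\in(0,1)$, Algorithm~\ref{alg:anchor} defines an unaware $\eta$-CF policy $\pi$. With the target rule of Supplement~\ref{sup:upper},
\[
J^*-J(\pi)\le CH\left(\frac{K^{8/\eta}}{H}\right)^{1/11}.
\]
\end{theorem}

The bound is useful only when the horizon is exponential in $1/\eta$. The next theorem shows that this requirement cannot be avoided by any policy.

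\begin{theorem}[Necessary tolerance]\label{thm:lower}
Let $K\ge3$ and $\kappa\in(0,1/4)$. There is a $K$-group model, not depending on $\gamma$, with the following properties. It satisfies Assumptions~\ref{asm:noise} and~\ref{asm:stable}, has standard Gaussian noise and distinct initial means, and has dimension $d=1+\lfloor\log_2(K-1)\rfloor$. Its optimal fair value satisfies $J^*\ge\sqrt{2/\pi}\,H$. For all sufficiently large $H$, every unaware $\eta$-CF policy with
\[
\eta\le\frac{\kappa^2}{320}\cdot\frac{\log K}{\log H}
\]
has value at most $4\kappa J^*$.
\end{theorem}

For a typical history of length $t$, the proof finds a chain of $O(\log t/\log K)$ counterfactual comparisons whose net effect is to change only the latest measurement. Each comparison changes the action distribution by at most $\eta$. The policy therefore cannot respond usefully to that measurement when $\eta\log t/\log K$ is small.

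To summarize, call a schedule $\eta(H)$ \emph{sufficient for $K$ groups} if
\[
\limsup_{H\to\infty}\Delta_H(\eta(H))/H\le0
\]
in every $K$-group model that satisfies Assumptions~\ref{asm:noise} and~\ref{asm:stable} and has distinct initial means.

\begin{corollary}[Critical tolerance]
The schedule $\eta=0$ is sufficient for two groups. There is an absolute constant $c>0$ such that, for every $K\ge3$, the schedule $16\log K/\log H$ is sufficient and $c\log K/\log H$ is not.
\end{corollary}

This follows from Theorem~\ref{thm:two}, from Theorem~\ref{thm:upper} with $K^{8/\eta}=\sqrt H$, and from Theorem~\ref{thm:lower} with $\kappa=1/8$.

\section{Discussion}\label{sec:disc}

Repeated observation can replace disclosure of a binary attribute with no loss of fairness and a vanishing loss of reward per period. A third category changes the problem. In the model of Theorem~\ref{thm:lower}, every pair of groups satisfies the hypotheses of Theorem~\ref{thm:two}, so no analysis of two groups at a time would detect the obstruction.

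\paragraph{Uniform and Average Unfairness}
Definition~\ref{def:cf} protects every history, and the chains in Theorem~\ref{thm:lower} pass through very improbable ones. The empirical metric of \citet{wang} instead averages disagreement over individuals and time. Under such an average there is no logarithmic barrier. Algorithm~\ref{alg:anchor} takes the same action in all worlds whenever $\bar U_t$ is an anchor. By \eqref{eq:nonanchor}, its discounted frequency of disagreement is $O(H^{-2/11})$ for fixed $K$ and $\eta$. A small average can thus coexist with much larger unfairness at individual histories, and in the model of Theorem~\ref{thm:lower} this is unavoidable for a valuable unaware policy.

\paragraph{Knowledge of the Model}
The negative results hold even though the model is known. The positive results use that knowledge: with estimated transitions, the two algorithms guarantee fairness with respect to the fitted model only. We do not analyze estimation error or non-additive noise.

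\paragraph{Rates and Computation}
The order of the critical tolerance is sharp in the worst case, in both $K$ and $H$. We do not claim that its constants, or the exponents in the value bounds, are optimal. Algorithm~\ref{alg:anchor} inspects $K^{O(1/\eta)}$ noise sequences per decision, which is polynomial in $H$ at the critical tolerance.

\appendix
\section*{Supplementary Materials}

Supplement A contains three lemmas. Supplements B--E prove Theorems~\ref{thm:two}--\ref{thm:lower}.

\section{Auxiliary lemmas}

Assumptions~\ref{asm:noise} and~\ref{asm:stable} hold throughout this section. Since $\|X_{t+1}\|\le\rho\|X_t\|+C+|U_{t+1}|$, we have, under every policy,
\begin{equation}\label{eq:moment}
\sup_t\E\|X_t\|^2\le C,\qquad |J(\pi)|\le CH.
\end{equation}
For two noise sequences and a common action sequence, induction gives
\begin{equation}\label{eq:contract}
\|X_t(u)-X_t(v)\|\le\sum_{j\le t}\rho^{t-j}|u_j-v_j|.
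\end{equation}

Consider the Markov decision process with state $X_t$ and reward $\tilde r(X,a)=\sum_z\P(Z=z)r_z(X^z,a)$. Let $Q$ be its optimal action-value function, let $V=\max_aQ(\cdot,a)$, and let $\opt$ be greedy for $Q$ with a fixed rule for ties.

\begin{lemma}\label{lem:value}
The rule $A_t=\opt(X_t)$ attains $J^*$. If a CF policy $\pi$ takes the actions $A_t=\opt(\hat X_t)$ for some random vectors $\hat X_t$, then
\[
J^*-J(\pi)\le C\sum_t\gamma^{t-1}\E\min\{\|\hat X_t-X_t\|,\ 1+\|X_t\|\}.
\]
\end{lemma}

\begin{proof}
Let $L_r$ be a Lipschitz constant for all the rewards. Value iteration from zero converges pointwise to $Q$, because rewards grow at most linearly and the states have bounded moments. One iteration sends a Lipschitz constant $L$ to at most $L_r+\rho L$. Hence each $Q(\cdot,a)$ is $L_r/(1-\rho)$-Lipschitz, uniformly in $\gamma$. Changing the action changes the reward and the next state by at most $C(1+\|X\|)$. The Bellman equation then gives $|Q(X,a)-Q(X,a')|\le C(1+\|X\|)$. Together these bounds yield
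\begin{equation}\label{eq:gap}
V(X)-Q(X,\opt(\hat X))\le C\min\{\|\hat X-X\|,\ 1+\|X\|\}.
\end{equation}

Under any CF policy, the law of $A_t$ given $(Z,\bar U_t,\bar A_{t-1})$ does not depend on $Z$. By induction, $(\bar U_t,\bar A_t)$ is independent of $Z$. As $S_t=X_t^Z$, it follows that $\E r_Z(S_t,A_t)=\E\tilde r(X_t,A_t)$. Telescoping the Bellman equation gives
\[
\E V(X_1)-J(\pi)=\sum_t\gamma^{t-1}\E\{V(X_t)-Q(X_t,A_t)\}\ge0.
\]
The CF policy $A_t=\opt(X_t)$ gives equality, so $J^*=\E V(X_1)$. Now apply \eqref{eq:gap}.
\end{proof}

Write $\omega(h)=\int\sqrt{f(u)f(u+h)}\,du$ and $\psi(h)=\log(1+|h|^2)$.

\begin{lemma}\label{lem:affinity}
There is $c_f>0$ such that $\omega(h)\le e^{-c_f\psi(h)}$ for all $h$. Also, $\omega(h)\le C|h|^{-3/2}$ for $h\ne0$.
\end{lemma}

\begin{proof}
At every $u$, either $|u|\ge|h|/2$ or $|u+h|\ge|h|/2$. The Cauchy--Schwarz and Markov inequalities give $\omega(h)\le2\P(|U_1|\ge|h|/2)^{1/2}\le C|h|^{-3/2}$.

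By Plancherel's theorem, $\omega(h)=\int\cos\langle h,\xi\rangle\,\nu(d\xi)$ for an absolutely continuous probability measure $\nu$. Thus $\omega$ is continuous, and $\omega(h)<1$ for $h\ne0$. Choose $R$ with $\nu(|\xi|\le R)>0$. For $|h|\le1/R$,
\[
1-\omega(h)\ge\frac14\int_{|\xi|\le R}\langle h,\xi\rangle^2\,\nu(d\xi),
\]
and the right side is a positive definite quadratic form in $h$. Therefore $-\log\omega(h)/\psi(h)$ is bounded away from zero near the origin, near infinity, and on each compact annulus.
\end{proof}

A \emph{word} is a fixed finite composition of maps $F_{z'}^{-1}F_z$. Each $F_z^{\pm1}$ adds to coordinate $j$ a function of the earlier coordinates and actions, and composition preserves this form. Thus a word $g$ satisfies
\[
(g\bar U_t)_j=U_j+h_j(g),\qquad j\le t,
\]
where $h_j(g)$ is a function of $(\bar U_{j-1},\bar A_{j-1})$ that does not depend on $t$. In particular, $h_1(g)$ is a constant. Define
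\[
\Lambda_t(g)=\frac{L_t(g\bar U_t)}{L_t(\bar U_t)},\qquad
D(g)=\sup_{t:\,\Lambda_t(g)\ge1}\ \sum_{j\le t}\psi(h_j(g)),
\]
with $\sup\emptyset=0$. The denominator of $\Lambda_t(g)$ is almost surely positive. The quantity $D(g)$ measures how far $g$ can move the noise while remaining as likely as the truth. We bound it using the square-root likelihood argument \citep{lecam} and Ville's inequality \citep{ville}. The latter states that a nonnegative supermartingale satisfies $\P(\sup_tM_t\ge x)\le\E M_1/x$.

\begin{lemma}\label{lem:displacement}
Under any policy, for every word $g$ and every $x\ge0$,
\begin{equation}\label{eq:ville}
\P\Big(\exists t:\ \Lambda_t(g)\ge1,\ \sum_{j=2}^t\psi(h_j(g))\ge x\Big)\le\omega(h_1(g))\,e^{-c_fx}.
\end{equation}
Consequently, $\E D(g)\le\omega(h_1(g))\{\psi(h_1(g))+1/c_f\}\le2/c_f$.
\end{lemma}

\begin{proof}
Given $(Z,\bar U_{j-1},\bar A_{j-1})$, the variable $\sqrt{f(U_j+h_j)/f(U_j)}$ has mean $\omega(h_j)$. By Lemma~\ref{lem:affinity},
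\[
M_t=\Lambda_t^{1/2}\exp\Big\{c_f\sum_{j=2}^t\psi(h_j)\Big\}
\]
is a nonnegative supermartingale with $\E M_1=\omega(h_1)$. Ville's inequality gives \eqref{eq:ville}. To bound $\E D(g)$, use \eqref{eq:ville} at $x=0$ for the term $j=1$, and integrate over $x$ for the other terms. Finally, $\omega\le1$ and $\omega\psi\le\psi e^{-c_f\psi}\le1/c_f$.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}

\paragraph{Fairness.}
The algorithm does not take $z$ as an input. On the state sequences $F_0u$ and $F_1u$, it computes $v=u$ and $v=gu$, respectively. The two sets of maximizers differ by a shift of one, so $\hat u$ is the same in both worlds. This includes the case in which $\hat u$ is set to $0$. The actions therefore agree for every $u$ and $\bar a_{t-1}$.

\paragraph{General bound.}
Let $\delta=m_1-m_0\ne0$. Then $h_1(g^k)=k\delta$, and Lemmas~\ref{lem:affinity} and~\ref{lem:displacement} give
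\begin{equation}\label{eq:sums}
\sum_{k\in\Z}\P(\Lambda_t(g^k)\ge1)\le\sum_{k\in\Z}\omega(k\delta)\le C,
\qquad \sum_{k\in\Z}\E D(g^k)\le C.
\end{equation}
By the first bound, almost surely only finitely many $k$ have $\Lambda_t(g^k)\ge1$, and $k=0$ is among them. Hence the algorithm selects $\hat u=g^{k_t}\bar U_t$ for some $k_t$ with $\Lambda_t(g^{k_t})\ge1$.

Put $e_t=\|X_t(\hat u)-X_t\|$. By \eqref{eq:contract} and Cauchy--Schwarz,
\[
e_t^2\le(1-\rho)^{-1}\sum_{j\le t}\rho^{t-j}|h_j(g^{k_t})|^2.
\]
The function $\min(1,\cdot)$ is subadditive, and $\sum_{i\ge0}\min(1,\rho^ix)\le C\log(1+x)$ for $x\ge0$. Therefore
\[
\sum_t\min(1,e_t^2)
\le C\sum_{k\in\Z}\ \sum_{t:\,\Lambda_t(g^k)\ge1}\ \sum_{j\le t}\min\big(1,\rho^{t-j}|h_j(g^k)|^2\big)
\le C\sum_{k\in\Z}D(g^k).
\]
The right side has bounded expectation by \eqref{eq:sums}. Lemma~\ref{lem:value}, Cauchy--Schwarz and \eqref{eq:moment} now give
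\[
J^*-J(\pi)\le C\sum_t\gamma^{t-1}\E\{(1+\|X_t\|)\min(1,e_t)\}
\le C\sqrt H\Big\{\E\sum_t\min(1,e_t^2)\Big\}^{1/2}\le C\sqrt H.
\]

\paragraph{Separated groups.}
Let $c_0>0$ be the infimum in the theorem. For every $u$ and $j\ge2$,
\[
(gu)_j-u_j=(\mu_1-\mu_0)\big((F_1u)_{j-1},a_{j-1}\big)
\]
has inner product at least $c_0$ with $e$. Iterating shows that $|h_j(g^k)|\ge|k|c_0$ for all $k\in\Z$. By \eqref{eq:ville} and \eqref{eq:sums}, $\P(k_t\ne0)\le C(1+c_0^2)^{-c_f(t-1)}$. Since $e_t=0$ when $k_t=0$, Lemma~\ref{lem:value} and \eqref{eq:moment} give $J^*-J(\pi)\le C\sum_t\P(k_t\ne0)^{1/2}\le C$. \qed

\section{Proof of Theorem~\ref{thm:three}}

Fix $t$, $\bar a_{t-1}$ and $a$. The bounded function $q(\bar s_t)=\pi_t(a\mid\bar s_t,\bar a_{t-1})$ is invariant under $g_i=F_iF_0^{-1}$ for $i=1,2$. These maps preserve Lebesgue measure. We show by induction on $t$ that, for almost all parameters, every bounded function invariant almost everywhere under both maps is constant almost everywhere. There are countably many pairs $(t,\bar a_{t-1})$, so this suffices.

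We use one standard fact. If a bounded measurable function is invariant under a dense group of translations of one coordinate, then it is almost everywhere independent of that coordinate. This follows from continuity of translation in $L^1_{\mathrm{loc}}$.

\paragraph{Commutators.}
Acting on $(1,s_1,\dots,s_t)$, the map $g_i$ is a lower triangular matrix with unit diagonal. Its first subdiagonal is
\[
(v_i,\lambda_{i,1},\dots,\lambda_{i,t-1}),\qquad v_i=m_i-m_0,\quad\lambda_{i,j}=\theta_{i,a_j}-\theta_{0,a_j}.
\]
Let $N_i$ be the matrix with this subdiagonal and zeros elsewhere. Suppose that $G-I$ vanishes above its $j$th subdiagonal, and let $G_j$ be its part on that subdiagonal. The identity
\[
g_iGg_i^{-1}G^{-1}-I=(g_iG-Gg_i)g_i^{-1}G^{-1}
\]
shows that the left side vanishes above subdiagonal $j+1$, where it equals $[N_i,G_j]=N_iG_j-G_jN_i$.

Subdiagonal $t$ consists of the bottom left entry alone. Starting from $g_2$ and taking $t-1$ commutators with $g_1$ thus gives a translation of $s_t$ alone. Its amount $P_1$ is the bottom left entry of $[N_1,[N_1,\dots,[N_1,N_2]\dots]]$, a polynomial in $(m_z,\theta_{z,a})$. Exchanging the indices gives a translation by a polynomial $P_2$.

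\paragraph{The case $t\ge3$.}
When the slopes do not depend on the action, so that $\lambda_{i,j}=\lambda_i$, direct multiplication gives
\[
P_1=\lambda_1^{t-2}(\lambda_1v_2-\lambda_2v_1),\qquad
P_2=-\lambda_2^{t-2}(\lambda_1v_2-\lambda_2v_1).
\]
So $P_1$ and $P_2$ are linearly independent polynomials. Each nontrivial integer combination of them vanishes only on a null set. For almost all parameters, their values therefore generate a dense subgroup of $\R$. Then $q$ is almost everywhere a function of $\bar s_{t-1}$. This function is invariant under the maps for time $t-1$, and the induction hypothesis applies.

\paragraph{The cases $t=1,2$.}
For almost all parameters, $v_1$ and $v_2$ are rationally independent. This settles $t=1$. For $t=2$, write $\lambda_i=\lambda_{i,1}$. We may assume that $P=\lambda_1v_2-\lambda_2v_1\ne0$. The commutator shows that $q$ has period $|P|$ in $s_2$. As in the analysis of skew products \citep{furstenberg}, consider the Fourier coefficients
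\[
q_n(s_1)=\int_0^{|P|}q(s_1,s_2)\,e^{-2\pi\mathrm{i}ns_2/P}\,ds_2.
\]
The map $g_1^jg_2^k$ sends $(s_1,s_2)$ to $(s_1+v,s_2+\lambda s_1+c)$, where $v=jv_1+kv_2$, $\lambda=j\lambda_1+k\lambda_2$, and $c$ is a constant. Invariance gives
\[
q_n(s_1+v)=e^{-2\pi\mathrm{i}n(\lambda s_1+c)/P}q_n(s_1)\quad\text{almost everywhere}.
\]
Choose integer pairs $(j,k)$ tending to infinity with $v\to0$. Since $P\ne0$, we have $|\lambda|\to\infty$. Multiply the last display by $\overline{q_n(s_1)}$ and integrate over a bounded interval. The left side tends to the integral of $|q_n|^2$. For $n\ne0$, the right side tends to zero by the Riemann--Lebesgue lemma. Hence $q_n=0$ for all $n\ne0$, and $q$ depends only on $s_1$. The case $t=1$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sup:upper}

The sequences within distance $2n$ of $u$ are its images under a fixed collection $\mathcal G$ of words. Its size is at most $K^{4n}\le N$, where $N=K^{8/\eta}$. In particular, Algorithm~\ref{alg:anchor} involves finitely many Borel operations.

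\paragraph{Fairness.}
Two anchors within distance $2n$ have the same target action, by the anchor property of the less likely one. Fix $u$. Each $F_{z'}^{-1}F_zu$ is adjacent to $u$, and equals $u$ when $z'=z$. Hence, for every $z$,
\begin{equation}\label{eq:dist}
\dist(u,\mathcal N_a)-1\le\min_{z'}\dist(F_{z'}^{-1}F_zu,\mathcal N_a)\le\dist(u,\mathcal N_a).
\end{equation}
If $\lambda_a(F_zu)>0$ for some $z$, then $\dist(u,\mathcal N_a)\le n$. This can hold for at most one action $a$, so the output probabilities are well defined. For that action, \eqref{eq:dist} gives $|\lambda_a(F_zu)-\lambda_a(F_{z'}u)|\le1/n\le\eta$. The policy is therefore $\eta$-CF. If $u$ is an anchor, it takes the action $\alpha_t(u)$ in every world.

\paragraph{The target rule.}
If $N>H$, the value bound follows from \eqref{eq:moment} for any target. Otherwise let $\tau=\lceil(H/N)^{1/11}\rceil$ and $\varepsilon=\tau^{-4}$. Partition $\R^d$ into a grid of cubes of side $1/\tau$. By averaging over translates, we can choose the grid so that
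\begin{equation}\label{eq:grid}
\P(U_1\text{ is within }\varepsilon\text{ of the boundary of its cube})\le2d\varepsilon\tau.
\end{equation}
Let $[u_j]$ be the center of the cube containing $u_j$. Divide time into consecutive blocks of length $\tau$. Given $u$, set $\tilde X_t=0$ at the first time of each block, and within the block set
\[
\alpha_t(u)=\opt(\tilde X_t),\qquad
\tilde X_{t+1}^z=\mu_z(\tilde X_t^z,\alpha_t(u))+[u_{t+1}].
\]
Thus $\alpha_t(u)$ depends only on the cubes containing those $u_j$, $j\le t$, that belong to the current block. It does not depend on the actions actually taken.

Let $\pi'$ be the policy that uses $Z$ to recover $\bar U_t$ and takes the action $\alpha_t(\bar U_t)$. It is CF. Under $\pi'$, in a block that starts at $t_0$, we have $\|\tilde X_t-X_t\|\le\rho^{t-t_0}\|X_{t_0}\|+C/\tau$. Lemma~\ref{lem:value} and the inequality $(1-\gamma^\tau)^{-1}\le1+H/\tau$ give
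\begin{equation}\label{eq:target}
J^*-J(\pi')\le C(1+H/\tau).
\end{equation}

\paragraph{The true noise is usually an anchor.}
Now run the policy $\pi$ of Algorithm~\ref{alg:anchor}. Suppose $\bar U_t$ is not an anchor. Then some $g\in\mathcal G$ has $\Lambda_t(g)\ge1$ and $\alpha_t(g\bar U_t)\ne\alpha_t(\bar U_t)$. For some $j\le t$ in the current block, $U_j$ and $U_j+h_j(g)$ must lie in different cubes. So either $U_j$ is within $\varepsilon$ of a boundary, or $|h_j(g)|>\varepsilon$.

By \eqref{eq:grid}, the first alternative has probability at most $2d\varepsilon\tau^2$ at each $t$. For the second, fix $g$. At most $D(g)/\log(1+\varepsilon^2)\le2D(g)/\varepsilon^2$ indices $j$ satisfy both $|h_j(g)|>\varepsilon$ and $\Lambda_t(g)\ge1$ for some $t\ge j$. Each such index accounts for at most $\tau$ times $t$. Summing over $\mathcal G$ and applying Lemma~\ref{lem:displacement},
\begin{equation}\label{eq:nonanchor}
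\sum_t\gamma^{t-1}\P(\bar U_t\text{ is not an anchor})\le C(H\tau^{-2}+N\tau^9)\le CH(N/H)^{2/11}.
\end{equation}

\paragraph{Comparison of values.}
Run $\pi$ and $\pi'$ with the same attribute and noise. Denote their states and actions by $(S_t,A_t)$ and $(S_t',A_t')$, and put $b_t=(1+|S_t'|)\I(A_t\ne A_t')$. Assumption~\ref{asm:stable} gives
\begin{align*}
|S_{t+1}-S_{t+1}'|&\le\rho|S_t-S_t'|+Cb_t,\\
|r_Z(S_t,A_t)-r_Z(S_t',A_t')|&\le C|S_t-S_t'|+Cb_t.
\end{align*}
We have $S_1=S_1'$, and $A_t=A_t'$ whenever $\bar U_t$ is an anchor. By Cauchy--Schwarz, \eqref{eq:moment} and \eqref{eq:nonanchor},
\[
|J(\pi)-J(\pi')|\le C\sum_t\gamma^{t-1}\E b_t\le CH(N/H)^{1/11}.
\]
Combining this with \eqref{eq:target} proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{The model.}
Let $p=\lfloor\log_2(K-1)\rfloor\ge1$, so that $2^p+1\le K$ and $\log K\le2p$. Write a state as $(y,x)\in\R^p\times\R$. The noise is standard Gaussian, the actions are $\pm1$, and $r_z((y,x),a)=ax$ in every group. The distribution of $Z$ is arbitrary.

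Let $\one_p$ be the all-ones vector in $\R^p$, and put $\varphi(y)=(2-\|y\|_\infty)_+$. There is one group for each $b\in\{0,1\}^p$ and one further group $*$, with
\[
m_b=\mu_b\equiv(b,0),\qquad
m_*=(2\one_p,0),\qquad
\mu_*((y,x),a)=(-y/2,\,-\kappa\varphi(y)).
\]
Any remaining groups have $m=\mu\equiv(i\one_p,0)$ for $i=3,4,\dots$. The initial means are distinct, and Assumption~\ref{asm:stable} holds with $\rho=(1/4+\kappa^2)^{1/2}$.

Let $\xi_t$ be the last coordinate of $U_t$. In every group, the last coordinate of $S_t$ is $\xi_t$ plus a function of the past bounded by $2\kappa$. The CF policy $A_t=\operatorname{sign}\xi_t$ earns $\E|\xi_t|=\sqrt{2/\pi}$ per period, so $J^*\ge\sqrt{2/\pi}\,H$.

Fix an unaware $\eta$-CF policy, a time $t$ and past actions. Let $q(\bar s_t)\in[-1,1]$ be the mean action. Since $F_0$ is the identity,
\begin{equation}\label{eq:step}
|q\circ F_z^{\pm1}-q|\le2\eta\quad\text{for every }z.
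\end{equation}
Call each $F_z^{\pm1}$ a \emph{move}. In this model the moves do not depend on the actions.

From now on, $y=(y_j)_{j\le t}$ and $x=(x_j)_{j\le t}$ denote whole sequences. For $v\in\Z^p$, let $T_v$ add $v$ to every $y_j$. It is a single move if $v\in\{0,1\}^p$, and a product of at most $2\|v\|_\infty$ moves in general. The move $B=F_*^{-1}$ acts by
\[
y_1\mapsto y_1-2\one_p,\qquad
y_j\mapsto y_j+y_{j-1}/2,\qquad
x_j\mapsto x_j+\kappa\varphi(y_{j-1})\qquad(j\ge2),
\]
and fixes $x_1$. Every move transforms $y$ without reference to $x$ and adds a function of $y$ to $x$. Hence \emph{all moves commute with translations of $x$}.

We call the $p$ coordinate sequences of $y$ its \emph{tracks}. On each track, $B$ acts as $y\mapsto My-2e_1$. Here $M$ is the $t\times t$ matrix with $1$ on the diagonal and $1/2$ on the first subdiagonal, and $e_j$ is the $j$th unit vector of $\R^t$.

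\paragraph{Step 1: a commutator that acts at one time.}
We use a commutator to make a conditional update and undo its side effects, as in \citet{barrington}. Let $T=T_{\one_p}$ and $G=B^{-1}TB$. Put $w=M^{-1}\one_t$, so that $w_j=\frac23\{1-(-\frac12)^j\}\in[\frac12,1]$. The map $G$ adds $w_j\one_p$ to $y_j$ and adds $\kappa\{\varphi(y_j)-\varphi(y_j+w_j\one_p)\}$ to $x_{j+1}$.

The map $\Gamma=T^{-2}G^{-1}T^2G$ is a product of ten moves. It fixes $y$ and $x_1$, and adds to $x_{j+1}$ the amount
\[
\kappa\big\{\varphi(y_j)-\varphi(y_j+w_j\one_p)-\varphi(y_j+2\one_p)+\varphi(y_j+(2+w_j)\one_p)\big\}.
\]
This is $0$ if $\|y_j\|_\infty\ge5$, and $\kappa w_j$ if $y_j\in[0,1)^p$. Call $y$ \emph{isolating} if
\[
y_{t-1}\in[0,1)^p\qquad\text{and}\qquad\|y_j\|_\infty\ge5\ \text{ for all }j\le t-2.
\]
For isolating $y$ and every $x$, we obtain
\begin{equation}\label{eq:kick}
\Gamma(y,x)=(y,x+\sigma e_t),\qquad\sigma=\kappa w_{t-1}\in[\kappa/2,\kappa].
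\end{equation}

\paragraph{Step 2: a short path to an isolating sequence.}
Let $y$ have independent standard Gaussian entries. Put $\beta=3/2$ and $k=\lceil5\log t/p\rceil$. Take $t$ large enough that $k\ge2$ and $t>2k+1$.

We first work on one track. Let $c_i=\binom ki2^{-i}$ for $0\le i\le k$, and $c_i=0$ otherwise. Then $(M^ky)_j=\sum_{i<j}c_iy_{j-i}$ and $\sum_ic_i=\beta^k$. The greedy expansion in base $\beta$ \citep{renyi} gives
\[
(M^ky)_{t-1}=\sum_{i=0}^kn_i\beta^i+\zeta,\qquad
n_k\in\Z,\quad n_0,\dots,n_{k-1}\in\{0,1\},\quad\zeta\in[0,1).
\]
Here $n_k$ is the integer part of a centered Gaussian variable of variance at most one, so $\E|n_k|\le2$. The digits depend only on $y_{t-1-k},\dots,y_{t-1}$.

Collect the $i$th digits of the $p$ tracks in a vector $\mathbf n_i$, and define
\[
\Phi=T_{\mathbf n_0}^{-1}\,B\,T_{\mathbf n_1}^{-1}\,B\cdots B\,T_{\mathbf n_k}^{-1}.
\]
This is a product of at most $2k+2\|\mathbf n_k\|_\infty$ moves. On each track, it sends $y$ to
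\[
Y=M^ky-\sum_{i=0}^kn_iM^i\one_t-2\sum_{i=0}^{k-1}M^ie_1.
\]
For $j>k$, we have $(M^i\one_t)_j=\beta^i$, and the last sum vanishes at $j$. Thus $Y_{t-1}=\zeta\in[0,1)$. We now bound the probability that some $j\le t-2$ has $|Y_j|<5$ on all tracks.

\emph{Indices $k<j\le t-2$.} On one track,
\[
Y_{t-1}-Y_j=(M^ky)_{t-1}-(M^ky)_j
\]
is Gaussian, with coefficients $c_i-c_{i-r}$, where $r=t-1-j\ge1$. The largest $c_i$ is at least $\beta^k/(k+1)$, and it is a telescoping sum of at most $k+1$ of these coefficients. The standard deviation is therefore at least $\beta^k/(k+1)^2$. The event $|Y_j|<5$ forces $|Y_{t-1}-Y_j|<6$, which has probability at most $C(k+1)^2\beta^{-k}$. The tracks are independent, so the total failure probability over these indices is at most
\[
t\,\{C(k+1)^2\beta^{-k}\}^p\le C(\log t)^{2p}\,t^{1-5\log\beta}\longrightarrow0.
\]

\emph{Indices $2\le j\le k$.} One track suffices. Since $t-1-k>k$, the digits are independent of $y_1,\dots,y_k$. Given the digits, $Y_j$ is Gaussian. Its standard deviation is at least $c_1=k/2$ for $j=2$, and at least $c_2=k(k-1)/8$ for $j\ge3$. The total failure probability is $O(1/k)$.

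\emph{Index $j=1$.} Here $Y_1\le y_1-n_k-2k$. By Markov's inequality, $\P(|Y_1|<5)=O(1/k)$.

It follows that $\Phi$ carries $y$ to an isolating sequence outside an event of probability $\epsilon_t$, where $\epsilon_t\to0$ does not depend on the policy. Set $\epsilon_t=1$ for the finitely many excluded $t$.

When $\Phi$ succeeds, regard it as a fixed product of moves. By \eqref{eq:kick} and commutation with translations of $x$,
\[
\Phi^{-1}\Gamma\Phi(y,x)=(y,x+\sigma e_t)\quad\text{for every }x.
\]
Applying \eqref{eq:step} along this product gives, for all $x$ and all past actions,
\begin{equation}\label{eq:periodic}
|q(y,x+\sigma e_t)-q(y,x)|\le2\eta\ell,\qquad\ell=4k+4\|\mathbf n_k\|_\infty+10.
\end{equation}
Moreover, $\E\ell\le20\log t/p+C$.

\paragraph{Step 3: a nearly periodic rule earns little.}
Let $h:\R\to[-1,1]$ be measurable with $|h(s+\sigma)-h(s)|\le\vartheta$ for all $s$, and let $\xi$ be standard Gaussian. We claim that
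\begin{equation}\label{eq:stein}
\E\{\xi h(\xi)\}\le\vartheta/\sigma+\sigma/2.
\end{equation}
The average $\tilde h(s)=\sigma^{-1}\int_0^\sigma h(s+v)\,dv$ is $(\vartheta/\sigma)$-Lipschitz. Gaussian integration by parts gives $\E\{\xi\tilde h(\xi)\}\le\vartheta/\sigma$. With $\chi(s)=se^{-s^2/2}/\sqrt{2\pi}$,
\[
\big|\E\{\xi(h-\tilde h)(\xi)\}\big|
\le\frac1\sigma\int_0^\sigma\|\chi-\chi(\cdot-v)\|_{L^1}\,dv
\le\frac\sigma2\|\chi'\|_{L^1}.
\]
Since $\|\chi'\|_{L^1}=4\chi(1)<1$, the claim follows.

\paragraph{Step 4: the value.}
Let $q$ now be evaluated at the random past actions. By the form of the reward and \eqref{eq:step},
\[
\E r_Z(S_t,A_t)\le2\kappa+\E\{\xi_t\,q(F_Z\bar U_t)\}\le2\kappa+2\eta+\E\{\xi_t\,q(\bar U_t)\}.
\]
Condition on $\bar A_{t-1}$ and on all coordinates of $\bar U_t$ except $\xi_t$. This determines the $y$-part of $\bar U_t$, and hence $\ell$ and the success of Step~2, while $\xi_t$ remains standard Gaussian. On success, apply \eqref{eq:periodic} and \eqref{eq:stein} with $\vartheta=2\eta\ell$. On failure, use the bound $\E|\xi_t|\le1$. Since $\kappa/2\le\sigma\le\kappa$,
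\[
\E r_Z(S_t,A_t)\le\frac{5\kappa}2+\frac{80\,\eta\log t}{\kappa p}+C\eta+\epsilon_t.
\]

The weights $\gamma^{t-1}/H$ form a probability distribution with mean $H$. By Jensen's inequality, the weighted average of $\log t$ is at most $\log H$. The weighted average of $\epsilon_t$ tends to zero as $H\to\infty$. The hypothesis on $\eta$ and the bound $\log K\le2p$ give $80\eta\log H/(\kappa p)\le\kappa/2$ and $C\eta=o(1)$. Uniformly over the policies in the theorem, the value is therefore at most $(3\kappa+o(1))H$. Since $3<4\sqrt{2/\pi}$, this is at most $4\kappa J^*$ for all sufficiently large $H$. \qed

\end{document}
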